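\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\DeclareMathOperator{\SC}{SC}
\DeclareMathOperator{\plu}{plu}
\DeclareMathOperator{\supp}{supp}
\newcommand{\E}{\mathbb{E}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\title{Normative Properties of Randomized Mechanisms\\ with Metric Distortion Below 3}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study which axioms a randomized social choice mechanism can obey if its metric distortion is below 3, the value attained by randomized dictatorship and by the best deterministic mechanisms. Our main result concerns mechanisms that are consistent across electorates, independent of clones, and \emph{well-behaved} (continuous, Pareto optimal, and responsive at a perfect tie). For these, one qualitative test decides the matter. The worst-case distortion is below 3 if and only if the mechanism gives positive probability to everybody's second choice in some election where the other alternatives are ordered uniformly at random. No mechanism in this class that passes the test is monotone, so randomized dictatorship has optimal distortion among the monotone members of the class. Monotonicity alone is not an obstacle: we give a monotone mechanism with distortion at most $2.99$.
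\end{abstract}

\section{Introduction}

A social choice mechanism can be judged by the axioms it obeys or by the quality of the alternatives it selects. Under \emph{metric preferences} \cite{abeps}, quality has a precise meaning. Agents and alternatives lie in an unknown metric space, and every agent ranks the alternatives by distance. The \emph{distortion} of a mechanism is the worst-case ratio between the expected social cost of its choice and the optimal social cost.

The number 3 is the natural dividing line in this model. It is the best distortion of a deterministic mechanism \cite{abeps,ghs}, and it is the distortion of randomized dictatorship \cite{ap,ffg}. Anshelevich and Postl \cite{ap} closed their paper by proposing to connect the two ways of judging a mechanism. They asked what normative properties mechanisms with small distortion have, and whether one can describe all mechanisms that meet a bound such as 3 while obeying desirable axioms. Several mechanisms with distortion below 3 have since been found, each with its own analysis. These results do not say whether low distortion can be deduced from axioms, or which axioms rule it out.

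We address these questions for three classical axioms. \emph{Consistency} says that two electorates which choose the same lottery still choose it when merged. \emph{Independence of clones} says that replacing an alternative by several variants does not affect the other alternatives. \emph{Monotonicity} says that moving an alternative up in some rankings does not lower its probability. Randomized dictatorship obeys all three.

\subsection{Our Contributions}

Our mechanisms take as input the fraction of agents with each ranking, and return a single lottery. We call a mechanism \emph{well-behaved} if it is continuous, Pareto optimal, and responsive at a perfect tie (see Section~\ref{sec:prelim}). Let $T_n$ be the profile in which the agents order $Y_1,\dots,Y_n$ uniformly at random and all place one more alternative $X$ second. A mechanism \emph{compromises} if it gives $X$ positive probability in $T_n$ for some $n\ge2$.

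\begin{thm}\label{thm:main}
A well-behaved, consistent, clone-independent mechanism has distortion less than $3$ if and only if it compromises.
\end{thm}

None of the axioms mentions a metric, and the test concerns one family of elections. Together they imply a bound $3-\varepsilon$ for all metric spaces and all numbers of agents and alternatives, where $\varepsilon>0$ depends only on the mechanism.

The proof has two parts. In Section~\ref{sec:stable} we show that a large family of \emph{stable lotteries}, which includes those of all strictly convex activation functions, consists entirely of mechanisms with distortion below 3. The family comes arbitrarily close to both maximal lotteries and randomized dictatorship, which have distortion exactly 3, so the argument must be tight at both ends. In Section~\ref{sec:axioms} we show that the axioms and the test place a mechanism in this family.

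In Section~\ref{sec:monotone} we turn to monotonicity. We prove that a well-behaved, consistent, clone-independent mechanism with distortion below 3 is never monotone (Theorem~\ref{thm:barrier}). We then give a polynomial-time monotone mechanism with distortion at most $2.99$ (Theorem~\ref{thm:monotone}), for which we do not claim the other axioms. To our knowledge, no mechanism with distortion below 3 was previously shown to be monotone. Table~\ref{tab:results} summarizes the results. We do not improve the best known distortion of unrestricted mechanisms.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}
\hline
Requirements & Distortion & Source\\ \hline
None & best is between $2.1126$ and $2.1248$ & \cite{cr,cai}\\ \hline
Monotone & best is at most $2.99$ & Theorem~\ref{thm:monotone}\\ \hline
($*$), compromises & always less than $3$ & Theorem~\ref{thm:main}\\ \hline
($*$), does not compromise & always at least $3$ & Theorem~\ref{thm:main}\\ \hline
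($*$), monotone & best is exactly $3$ & Theorem~\ref{thm:barrier}\\ \hline
\end{tabular}
\caption{Distortion of randomized mechanisms. Here ($*$) means well-behaved, consistent, and independent of clones.}
\label{tab:results}
\end{table}

\subsection{Related Work}

Gkatzelis, Halpern, and Shah \cite{ghs} attained distortion 3 deterministically, and Kizilkaya and Kempe \cite{kk} did so with a rule that obeys several axioms, including monotonicity. Charikar et al.\ \cite{crww} showed that maximal lotteries \cite{fishburn} have distortion 3, and gave the first mechanism with a constant bound below 3. Frank \cite{frank} and Ye \cite{ye} improved the bound to $2.5$. The best known lower bound is $2.1126$ \cite{cr}.

Stable lotteries come from committee selection \cite{cjmw}. Activation functions, and the picture of a lottery laid out along an agent's ranking, are due to Charikar et al.\ \cite{six}. The closest work to Section~\ref{sec:stable} is that of Cai et al.\ \cite{cai} and Shah \cite{shah}, who obtain distortion $2.1248$ and $2.1361$, respectively, for particular activation functions. Cai et al.\ also give sharp bounds for integer powers. Like them, we bound each agent's contribution after adding terms whose average is zero, and we use the distance thresholds of \cite{cr,crww,shah}. What is new here is a choice of these terms, and a potential function, that work for a whole convex family at once.

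Consistency is the central axiom in the characterization of scoring rules by Smith \cite{smith} and Young \cite{young}. Independence of clones is due to Tideman \cite{tideman}. Brandl, Brandt, and Seedig \cite{bbs} characterize maximal lotteries by consistency and a stronger cloning axiom, and observe that randomized dictatorship obeys the weaker one used here. We borrow their idea of studying the convex set of profiles at which the uniform lottery is chosen. Our monotone mechanism uses the Condorcet winning sets of \cite{six}, whose relation to distortion is discussed by Peters \cite{peters}, and a supermajority filter in the spirit of \cite{crww}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Profiles and Mechanisms.} Let $M$ be a set of $m$ alternatives, drawn from an infinite universe. A \emph{profile} $\sigma$ is a probability distribution, with real weights, over the strict rankings of $M$. We write $\E_i$ and $\Pr_i$ for the choice of a random agent, and $\plu(X)$ for the fraction of agents who rank $X$ first. A \emph{mechanism} $f$ maps each profile on each finite $M$ to a lottery on $M$.

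Given a lottery $p$, let $u_i(X)$ be the total probability of the alternatives that agent $i$ ranks below $X$. The intervals $I_i(X)=(u_i(X),\,u_i(X)+p(X)]$ partition $(0,1]$.

\paragraph{Metric Costs and Distortion.} A pseudometric $d$ on the alternatives and a finite set of weighted agents is compatible with the profile if $X\succ_i Y$ implies $d(i,X)\le d(i,Y)$. The social cost of $X$ is $\SC(X)=\E_i\,d(i,X)$, and the social cost of a lottery is its expectation. The distortion of $f$ is the least $D$ such that $\SC(f(\sigma))\le D\min_X\SC(X)$ for all profiles and compatible metrics.

\paragraph{Axioms.} A set of alternatives is a \emph{clone set} if it is consecutive in every agent's ranking.
\begin{itemize}
\item \textbf{Consistency:} if $f(\sigma)=f(\sigma')=p$, then $f$ returns $p$ at every mixture of $\sigma$ and $\sigma'$.
\item \textbf{Independence of clones:} deleting all but one member of a clone set does not change the probability of any alternative outside the set.
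\item \textbf{Monotonicity:} if some agents with the same ranking move $X$ up by one place, the probability of $X$ does not decrease.
\end{itemize}
A mechanism is \emph{well-behaved} if it has the following three properties.
\begin{itemize}
\item \textbf{Continuity:} for each $M$, the lottery $f(\sigma)$ is continuous in $\sigma$.
\item \textbf{Pareto optimality:} if all agents prefer $X$ to $Y$, then $Y$ has probability $0$.
\item \textbf{Responsiveness:} let $m\ge2$, and let $\sigma_0$ give equal weight to all rankings. If $\sigma_0$ is mixed with a positive share of agents who have a common first choice, then the outcome is not uniform.
\end{itemize}

We will use two facts repeatedly. First, a clone-independent mechanism is neutral, because an alternative can be renamed by adding a clone and deleting the original. Second, suppose that $f$ is continuous and consistent, and that along a segment of profiles its outcome is determined by the probability of one fixed set. Then this probability is monotone along the segment, since it is continuous and its level sets are intervals.

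\paragraph{An Example.} One direction of Theorem~\ref{thm:main} needs no axioms. It follows from the standard example against mechanisms that select only first choices (cf.\ \cite{gax}).

\begin{lem}\label{lem:test}
A mechanism that does not compromise has distortion at least $3$.
\end{lem}
\begin{proof}
In $T_n$, join each agent by edges of length 1 to $X$ and to her first choice, and take shortest-path distances. This metric is compatible with the profile. It gives $\SC(X)=1$ and $\SC(Y_j)=3-2/n$ for every $j$.
\end{proof}

\section{Distortion of Stable Lotteries}\label{sec:stable}

\subsection{The Mechanisms}

Let $g:[0,1)\to[0,\infty)$ be convex and nondecreasing, with $g(0)=0$, and let $g(1)$ be its limit at 1, which may be infinite. We call $g$ \emph{admissible} if
\begin{enumerate}
\item $a:=1-\int_0^1 g\ge0$;
\item $g(1)>1$, so that $g(u^*)=1$ for a unique $u^*\in(0,1)$;
\item $g$ is strictly convex on at least one of the intervals $(0,u^*)$ and $(u^*,1)$.
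\end{enumerate}
The \emph{score} of $X$ against a lottery $p$ is
\[
S(X)=\frac{a\cdot\plu(X)}{p(X)}+\E_i\int_0^1 g\bigl(u_i(X)+\theta p(X)\bigr)\,d\theta ,
\]
where $0/0=0$. The lottery is \emph{stable} if every score is at most 1. For $a=0$ and bounded $g$, this is the stability condition of \cite{six,cai}. Maximal lotteries ($g(u)=2u$) and randomized dictatorship ($g=0$, $a=1$) fit the same formula, but are not admissible.

Let $H(u)=u-\int_0^u g$ for $u<1$, and let $H(1)=0$. This function is concave, positive on $(0,1)$, and largest at $u^*$. Define the \emph{excess} of $X$ by
\begin{equation}\label{eq:excess}
e(X)=\E_i\bigl[H(u_i(X))-H(u_i(X)+p(X))\bigr].
\end{equation}
The excesses sum to zero. When all scores are finite, $e(X)=p(X)(S(X)-1)$. Hence at a stable lottery every excess is zero, and every alternative in the support has score 1.

Since $g$ is convex, we can write $g(u)=\int(u-\theta)_+\,d\mu(\theta)$ for a measure $\mu$ on $[0,1)$. The third condition says that $(0,1)\setminus\supp\mu$ lies on one side of $u^*$.

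\begin{lem}\label{lem:fg}
If $g$ is admissible, every profile $\sigma$ has a unique stable lottery $f_g(\sigma)$. The mechanism $f_g$ is well-behaved, consistent, and independent of clones.
\end{lem}
\begin{proof}
For $\varepsilon\in(0,1)$, map $p$ to the lottery
\[
X\mapsto \frac{\varepsilon}{m}+(1-\varepsilon)\Bigl(a\cdot\plu(X)+\E_i\int_{I_i(X)}g\Bigr).
\]
By Brouwer's theorem this map has a fixed point, at which all scores are below $1/(1-\varepsilon)$. Scores are lower semicontinuous in $(p,\sigma)$ by Fatou's lemma. Thus any limit point as $\varepsilon\to0$ is stable.

Suppose that $p$ and $q$ are both stable, with scores $S_p$ and $S_q$. Then
\begin{equation}\label{eq:two}
\sum_X \bigl(q(X)S_p(X)+p(X)S_q(X)\bigr)\le2 .
\end{equation}
The plurality terms contribute at least $2a$, with equality only if $p(X)=q(X)$ whenever $a\cdot\plu(X)>0$. For each agent, form the polygonal path $(U,V)$ from $(0,0)$ to $(1,1)$ with steps $(p(X),q(X))$, in order from her last choice to her first. Her remaining contribution is $\int g(U)\,dV+g(V)\,dU$. For each $\theta$,
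\[
\int (U-\theta)_+\,dV+(V-\theta)_+\,dU\ \ge\ \int d\bigl[(U-\theta)_+(V-\theta)_+\bigr]=(1-\theta)^2 ,
\]
with equality only if the path passes through $(\theta,\theta)$. Integrating against $\mu$, her contribution is at least $2(1-a)$. By \eqref{eq:two}, equality holds throughout, so every agent's path contains $(\theta,\theta)$ for all $\theta\in\supp\mu$.

Now suppose $p(X)>q(X)$. Then $a\cdot\plu(X)=0$. The step of $X$ meets the diagonal at most once, so almost all of every $I_i(X)$ lies outside $\supp\mu$. By admissibility, either $g<1$ almost everywhere on all these intervals, or $g>1$ almost everywhere on all of them. This contradicts $S_p(X)=1$, so $p=q$.

Continuity follows from uniqueness and lower semicontinuity. Consistency holds because scores are linear in $\sigma$. Responsiveness holds because the common first choice has positive excess against the uniform lottery. If all agents prefer $X$ to $Y$ and $p(Y)>0$, then
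$S(X)\ge\E_i\,g(u_i(Y)+p(Y))>S(Y)=1$,
since $g$ is strictly increasing wherever it is positive. This proves Pareto optimality.

Finally, merge a clone set in both the profile and the stable lottery. The other scores do not change. The score of the merged alternative is a weighted average of the scores of the clones. The merged lottery is therefore stable.
\end{proof}

For example, take $g(u)=3u^2$. With two alternatives, one that is preferred by a fraction $t\in[\frac13,\frac23]$ of the agents gets probability $3t-1$. In $T_n$ with $n\ge3$, the common second choice wins with certainty.

\subsection{General Metric Spaces}

We now prove the main result of this section.

\begin{thm}\label{thm:distortion}
For every admissible $g$, the distortion of $f_g$ is less than $3$.
\end{thm}

We begin with the consequence of convexity on which the proof rests. Let $J(u)=H(u)/(u(1-u))$, extended to the endpoints by its limits. Then $J(0)=1$, and $J(1)=g(1)-1$ if $a=0$.

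\begin{lem}\label{lem:J}
The function $J$ is strictly increasing.
\end{lem}
\begin{proof}
For $u<1$ we have $H(u)=au+\frac12\int\bigl[u(1-\theta)^2-(u-\theta)_+^2\bigr]d\mu(\theta)$. After division by $u(1-u)$, the first term is nondecreasing. The integrand becomes $(1-\theta)^2/(1-u)$ for $u\le\theta$, and $1-\theta^2/u$ for $u\ge\theta$. This is constant if $\theta=0$ and strictly increasing otherwise. Since $g$ is not linear, $\mu$ has mass on $(0,1)$.
\end{proof}

Set
\[
\gamma(u)=g(u)-1,\qquad A=\frac1{J(u^*)},\qquad \Phi(u)=A\max\{\gamma(u),0\},\qquad
\lambda_0=\max_{0\le b\le u^*}\bigl(b-A\gamma(b)\bigr).
\]
For $b<u^*$, concavity of $H$ and Lemma~\ref{lem:J} give $-\gamma(b)=H'(b)\le(1-b)J(b)<(1-b)/A$. Hence $u^*\le\lambda_0<1$. Fix $u^*<u_1<u_2<1$, and let
\[
\delta=\min\Bigl\{u_1\bigl(AJ(u_1)-1\bigr),\ \tfrac12\bigl(\Phi(u_2)-\Phi(u_1)\bigr)\Bigr\}>0 .
\]

Now fix a profile, its stable lottery $p$, a compatible metric, and an optimal alternative $X$. For $t\ge0$, call $Y$ \emph{$t$-far} if $d(X,Y)>t$, and let $q_t$ be the probability of the $t$-far alternatives. For an agent $i$ we define three quantities, omitting $i$ from the notation:
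\begin{itemize}
\item $F_t$, the union of the intervals $I_i(Y)$ of the $t$-far alternatives;
\item $b_t$, the probability of the alternatives she ranks below every alternative that is not $t$-far;
\item $z=u_i(X)$.
\end{itemize}
The set $F_t$ has length $q_t$ and contains $(0,b_t]$, and $b_t\le z$. Stability implies that $g(z)$ is finite. It also implies $z<1$ if $a>0$, since then her first choice has positive probability.

If $Y\succeq_i Z$, then $d(i,Y)\le d(i,X)+d(X,Z)$. Therefore
\begin{equation}\label{eq:layers}
\E_{Y\sim p}\,d(i,Y)-d(i,X)\le\int_0^\infty b_t\,dt .
\end{equation}
For the same $Y$ and $Z$ we also have $d(X,Y)\le 2d(i,X)+d(X,Z)$. Thus for any $D>2d(i,X)$,
\begin{equation}\label{eq:shift}
F_t\subseteq(0,b_{t-D}]\qquad\text{whenever } t\ge D .
\end{equation}

Let $\nu$ be the signed measure on $(0,1]$ with density $\gamma$ and an atom of mass $a$ at 1, so that $\nu((0,u])=-H(u)$. Define
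\[
V_t=\begin{cases}
b_t+\dfrac{A\,\nu(F_t)}{1-\max\{q_t,u^*\}} & \text{if } q_t<1,\\[2ex]
b_t-A\gamma(z) & \text{if } q_t=1 .
\end{cases}
\]
All excesses vanish, so $\E_i\,\nu(F_t)=0$. The score of $X$ is at most 1, so $\E_i\,\gamma(z)\le0$. Since $q_t$ does not depend on the agent, we get
\begin{equation}\label{eq:average}
\E_i\,b_t\le\E_i\,V_t .
\end{equation}
The next lemma shows that $V_t$ telescopes along thresholds spaced $D$ apart.

\begin{lem}\label{lem:potential}
For every agent $i$, every $D>2d(i,X)$, and every $t\ge0$:
\begin{enumerate}
\item[(i)] $V_t+\Phi(b_t)\le\max\{\lambda_0,b_t\}$;
\item[(ii)] if $t\ge D$, then $V_t+\Phi(b_t)\le\Phi(b_{t-D})-\delta\cdot\mathbf 1[b_{t-D}\ge u_2]$.
\end{enumerate}
\end{lem}
\begin{proof}
We drop the subscript $t$. For (ii), write $c=b_{t-D}$, so that $b\le q\le c\le z$ by \eqref{eq:shift}. Note that $\nu$ has no atom in $(0,c]$.

\emph{Case 1: $q\le u^*$.} Here $\Phi(b)=0$. Let $B=A/(1-u^*)=u^*/H(u^*)$. Concavity gives $BH(b)\ge b$, and $\gamma\le0$ below $u^*$. Hence
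\[
V\le b-BH(b)+B\,\nu\bigl(F\cap(u^*,1]\bigr)\le B\,\nu\bigl(F\cap(u^*,1]\bigr).
\]
This is at most $BH(u^*)=u^*$, which proves (i). For (ii), it is zero if $c\le u^*$. Otherwise, by convexity, it is at most $B\int_{u^*}^c\gamma\le\Phi(c)/2$. This suffices, since $\Phi(c)/2\ge\delta$ when $c\ge u_2$.

\emph{Case 2: $u^*<q<1$.} Let $y=1-q$. The complement of $F$ has length $y$ and lies above $b$, so $\nu(F)\le-y\gamma(b)$. Thus $V\le b-A\gamma(b)$, which proves (i).

For (ii), let $\ell=c-q\le y$. The set $(0,c]\setminus F$ has length $\ell$ and lies above $b$. Therefore
\begin{equation}\label{eq:case2}
V\le b-qAJ(q)+\frac Ay\int_q^c\gamma-\frac Ay\int_b^{b+\ell}\gamma .
\end{equation}
Let $\Psi=\frac12(\Phi(q)+\Phi(c))$. By convexity, $A\int_q^c\gamma\le\ell\Psi$. We claim that
\begin{equation}\label{eq:key}
V+\Phi(b)\le q-qAJ(q)+\Psi .
\end{equation}
If $b\ge u^*$, the last two terms of \eqref{eq:case2} sum to at most $\frac\ell y(\Psi-\Phi(b))\le\Psi-\Phi(b)$, and \eqref{eq:key} follows. If $b<u^*$, let $\ell'=\min\{\ell,u^*-b\}$. Then
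\begin{align*}
-A\int_b^{b+\ell}\gamma
&\le A\bigl(H(b+\ell')-H(b)\bigr)\\
&\le A\ell'(1-b-\ell')J(b+\ell') &&\text{(concavity of $H$)}\\
&\le \ell'(1-b-\ell') &&\text{(Lemma~\ref{lem:J})}\\
&\le y(1-b-y)=y(q-b),
\end{align*}
where the last inequality holds because $\ell'\le y$ and $\ell'+y\le1-b$. Substituting in \eqref{eq:case2} again gives \eqref{eq:key}.

By \eqref{eq:key},
\[
\Phi(c)-V-\Phi(b)\ \ge\ q\bigl(AJ(q)-1\bigr)+\tfrac12\bigl(\Phi(c)-\Phi(q)\bigr).
\]
Both terms are nonnegative. The first is at least $\delta$ if $q\ge u_1$. The second is at least $\delta$ if $q<u_1$ and $c\ge u_2$. This proves (ii).

\emph{Case 3: $q=1$.} Since $z\ge b$, we have $V\le b-A\gamma(b)$, which proves (i). In (ii) we must have $c=z=1$, so $a=0$ and $\gamma(1)=J(1)$ is finite. Then $V+\Phi(b)\le1-AJ(1)+\Phi(1)\le\Phi(c)-\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:distortion}]
Let $\lambda=\max\{\lambda_0,u_2,1-\delta\}<1$, which depends only on $g$. We have $V_t=0$ for large $t$. For $t\in[0,D)$, apply Lemma~\ref{lem:potential}(i) at $t$ and part (ii) at $t+D,t+2D,\dots$. This gives
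\[
\sum_{j\ge0}V_{t+jD}\le\max\{\lambda_0,b_t\}-\delta\cdot\mathbf 1[b_t\ge u_2]\le\lambda .
\]
Integrating over $t\in[0,D)$ and letting $D$ decrease to $2d(i,X)$, we get $\int_0^\infty V_t\,dt\le2\lambda\, d(i,X)$. By \eqref{eq:layers} and \eqref{eq:average}, $\SC(p)\le(1+2\lambda)\SC(X)$.
\end{proof}

\section{Consistent and Clone-Independent Mechanisms}\label{sec:axioms}

Throughout this section, $f$ is a well-behaved, consistent, clone-independent mechanism that compromises. To apply Theorem~\ref{thm:distortion}, we must show that $f=f_g$ for an admissible $g$. We first recover a function $H$ from $f$, then determine its shape, and finally compare the two mechanisms.

\subsection{The Balance Equations}

\begin{lem}\label{lem:balance}
There is a function $H:\mathbb Q\cap[0,1]\to\mathbb R$, with $H(0)=H(1)=0$ and $H(\frac12)=1$, such that for every rational lottery $p$ with full support, $f(\sigma)=p$ if and only if all the excesses \eqref{eq:excess} vanish.
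\end{lem}
\begin{proof}
Fix $m\ge2$, and let $K$ be the set of profiles at which $f$ is uniform. It is convex and invariant under permutations of $M$. Averaging a relative interior point over all permutations shows that $\sigma_0$ is in the relative interior of $K$.

Consider the profile with $X$ first and the other alternatives in uniformly random order. By responsiveness, it lies outside the affine hull of $K$. So some function of the ranking has mean zero at every profile of $K$, and nonzero mean at this one. Average the function over the permutations fixing $X$. The result is a nonzero vector $s=(s_1,\dots,s_m)$ evaluated at the position of $X$, counted from the bottom. Its entries sum to zero because $\sigma_0\in K$.

Let $\phi_Y$ be $s$ evaluated at the position of $Y$. By symmetry, every $\phi_Y$ has mean zero on $K$. The span $L$ of these functions has dimension $m-1$: exchanging two alternatives between positions with different entries shows that a vanishing combination must have equal coefficients.

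We claim that $K$ contains every profile $\sigma$ at which all $\phi_Y$ have mean zero. Suppose that such a $\sigma$ is not in $K$. Let $x$ range over a small sphere about 0 in $L$, so that $\sigma_0\pm x$ are profiles. The mean of $x$ at $\sigma_0+x$ is $\|x\|^2$, so $\sigma_0+x\notin K$. Consider the two homotopies
\[
x\mapsto f(\sigma_0+x)-f\bigl(\sigma_0-(1-\tau)x\bigr),\qquad
x\mapsto f\bigl((1-\tau)(\sigma_0+x)+\tau\sigma\bigr)-f(\sigma_0),
\]
for $\tau\in[0,1]$. A zero of the first would give $f(\sigma_0+x)=f(\sigma_0)$ by consistency. The second has no zero either: for $\tau<1$ the mean of $x$ is nonzero, and for $\tau=1$ we have $\sigma\notin K$. Together they deform an odd map $S^{m-2}\to\mathbb R^{m-1}\setminus\{0\}$ to a constant map. This contradicts Borsuk's antipodal theorem, and proves the claim.

In particular, suppose the position of $X$ has distribution $\pi$ and the other alternatives are in uniformly random order. This profile is in $K$ exactly when $\pi\cdot s=0$. So $K$ determines $s=s^{(m)}$ up to scale.

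Now replace each alternative by $k$ clones in uniformly random order. By independence of clones and neutrality, the new outcome is uniform exactly when the old one is. Hence the sums of $s^{(km)}$ over consecutive blocks of length $k$ form a nonzero multiple of $s^{(m)}$. For even $m$, scale $s^{(m)}$ so that its lower half sums to $-1$. Then $H(j/m)=-(s^{(m)}_1+\dots+s^{(m)}_j)$ is well defined.

Finally, let $p$ have an even common denominator $N$, and replace each $X$ by $Np(X)$ clones in uniformly random order. We have $f(\sigma)=p$ exactly when the new outcome is uniform. The equation for a clone of $X$ is $e(X)=0$.
\end{proof}

We will often use \emph{fillers}, which are alternatives of equal probability whose labels are permuted uniformly at random. Fillers have equal excesses, so these vanish whenever the other excesses sum to zero.

\subsection{The Shape of $H$}

\begin{lem}\label{lem:concave}
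$H$ extends to a concave function on $[0,1]$ that is positive on $(0,1)$. For some $\varepsilon>0$, it is strictly increasing on $(0,\varepsilon)$ and strictly decreasing on $(1-\varepsilon,1)$.
\end{lem}
\begin{proof}
Take two alternatives, one of them preferred by a fraction $t$ of the agents. Its probability is $0$ at $t=0$ and $\frac12$ at $t=\frac12$. By Lemma~\ref{lem:balance}, it equals a rational $u\in(0,\frac12)$ exactly when $tH(1-u)=(1-t)H(u)$. This holds for some $t\in(0,\frac12)$ and fails for $t=0$. Hence both values of $H$ are nonzero, and
\begin{equation}\label{eq:ratio}
0<H(u)/H(1-u)<1\qquad\text{for } 0<u<\tfrac12 .
\end{equation}

Suppose that $H$ is nondecreasing on $\mathbb Q\cap[0,1)$. Give $X$ a rational probability $x\in(0,1)$, and treat $Y_1,\dots,Y_n$ as fillers. The excess of $X$ is at most 0 in $T_n$, and is positive once all agents move $X$ to the top. So $f$ gives $X$ probability $x$ somewhere on the segment between these profiles. This probability is monotone along the segment and ends at 1, so it is at most $x$ at $T_n$. As $x$ and $n$ are arbitrary, $f$ does not compromise, a contradiction.

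We may therefore choose a multiple $m$ of 4 such that $s=s^{(m)}$ has a positive entry other than $s_m$. Every multiple of $m$ has the same property. By \eqref{eq:ratio}, $s_1$ and $s_m$ have opposite signs. The other entries are not all negative, since then $s_m>0>s_1$, contrary to the choice of $m$. They are not all positive, since then $H(\frac14)>1>H(\frac34)$, contrary to \eqref{eq:ratio}. Thus $s$ has at least two nonnegative entries and at least two nonpositive entries.

The convex hull of $\{(s_i,s_j):i<j\}$ does not contain 0. Otherwise we could place two alternatives among fillers, one always below the other, and obtain the uniform lottery, which violates Pareto optimality. So there are $c,c'$ with $cs_j>c's_i$ for all $i<j$. The two pairs of entries just found force $cc'>0$. Let $\kappa=c'/c$.

If $c<0$, then every entry after a nonpositive one is negative, which gives $H(\frac12)\le0$. Hence $c>0$, and
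\begin{equation}\label{eq:kappa}
s_j>\kappa s_i\qquad\text{for all } i<j .
\end{equation}
So every entry after a nonnegative one is positive. This gives $s_{m-1},s_m>0$, and $H\ge0$ at the multiples of $1/m$. By \eqref{eq:ratio} we then have $H(\frac14)<H(\frac34)$, so some entry after the first is negative. Therefore $s_1,s_2<0$.

Now apply \eqref{eq:kappa} to $s^{(km)}$, with constant $\kappa_k$. Chaining it $k$ times and summing over a block gives $s_{j+1}>\kappa_k^k s_j$. In particular,
\[
0<s_2/s_1<\kappa_k^k<s_m/s_{m-1},
\]
so $\kappa_k\to1$. Summing over blocks without chaining gives $s_j>\kappa_ks_i$ for $i<j$. Hence $s$ is nondecreasing. The same holds for every multiple of $m$, so $H$ is concave on the rationals and extends to $[0,1]$. The remaining claims follow from $H(\frac12)=1$ and $s_2<0<s_{m-1}$.
\end{proof}

\begin{lem}\label{lem:convex}
A positive multiple of $H$ is the function associated in Section~\ref{sec:stable} with an admissible $g$.
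\end{lem}
\begin{proof}
Let $Q(u,h)=H(u)-3H(u+h)+3H(u+2h)-H(u+3h)$. Take a small rational $h>0$ and a rational $u\in[0,1-3h]$. By Lemma~\ref{lem:concave}, there are a rational $v$ with $[v,v+3h]\subset(0,1)$ and a weight $\pi\in(0,1]$ such that
\[
\pi\bigl(H(u)-H(u+3h)\bigr)+(1-\pi)\bigl(H(v)-H(v+3h)\bigr)=0 .
\]
Place an alternative $Z$ of probability $3h$ among fillers, with probability $u$ below it for a fraction $\pi$ of the agents and probability $v$ below it for the rest. By Lemma~\ref{lem:balance}, $f$ returns this lottery.

Replace $Z$ by clones $X_1,\dots,X_n,Y_1,\dots,Y_n$, with uniformly random indices within each letter. We do this in two ways.
\begin{itemize}
\item In $\sigma$, the agents with $Z$ at $u$ use the pattern $X\cdots XY\cdots Y$, and the others use $XYXY\cdots XY$. Each pattern is reversed with probability $\frac12$.
\item In $\sigma'$, every $X_j$ is above every $Y_l$.
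\end{itemize}
On the segment from $\sigma$ to $\sigma'$, the outcome is determined by the total probability of the $X_j$. This moves monotonically from $3h/2$ to $3h$, so it never equals $h$.

Consider the lottery that gives $h/n$ to each $X_j$ and $2h/n$ to each $Y_j$. By Lemma~\ref{lem:balance}, the total excess of the $X_j$ against it never vanishes on the segment. This excess is nonnegative at $\sigma'$ by concavity, so it is positive at $\sigma$. Multiplying its value at $\sigma$ by 6, we obtain
\begin{equation}\label{eq:third}
\pi\, Q(u,h)+(1-\pi)\sum_{j=0}^{n-1}Q\Bigl(v+\frac{3jh}{n},\frac hn\Bigr)>0 .
\end{equation}
Each term of the sum is $2d_2-d_1-d_3$ for three consecutive increments $d_1\ge d_2\ge d_3$ of $H$, so its absolute value is at most $d_1-d_3$. The sum is therefore bounded in absolute value by the first increment minus the last. This tends to 0 as $n\to\infty$, and so $Q(u,h)\ge0$.

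Taking $u=0$ and $h\to0$ shows that $H$ is continuous at 0. Inside $(0,1)$, the inequality $Q\ge0$ extends to real $u$ and survives convolution with a smooth nonnegative kernel. Every such smoothing of $H$ has a nonpositive third derivative. Passing to the limit, $H$ is differentiable on $(0,1)$ and $-H'$ is convex.

A convex function on $(0,1)$ is bounded below, so $H'(0+)$ is finite. It is positive because $H$ is. Rescale so that $H'(0+)=1$, and let $g=1-H'$. Then $g$ is convex and nondecreasing, $g(0)=0$, and $1-\int_0^1g=H(1-)\ge0$. Also $g(1)>1$, by Lemma~\ref{lem:concave}.

Finally, suppose $g$ is affine on an interval on each side of $u^*$. Then we can choose $[u,u+3h]$ inside one and $[v,v+3h]$ inside the other. Since $H$ is quadratic on both, the left side of \eqref{eq:third} vanishes, a contradiction. Hence $g$ is admissible.
\end{proof}

\subsection{Arbitrary Profiles}

Lemma~\ref{lem:balance} covers only rational lotteries with full support. We now remove both restrictions.

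\begin{lem}\label{lem:equal}
For the function $g$ of Lemma~\ref{lem:convex}, we have $f=f_g$.
\end{lem}
\begin{proof}
Call a profile \emph{tight} for $p$ if all scores against $p$ equal 1. Suppose that $p$ has full support, or that $a=0$ and $g(1)<\infty$. In either case the scores under each single ranking are finite and continuous at $p$. We first show that
\begin{equation}\label{eq:tight}
\text{some tight profile contains every ranking, and $f$ returns $p$ at every tight profile.}
\end{equation}

Associate with each ranking the vector $(S(X)-1)_{X\in M}$, which is orthogonal to $p$. Let $c\in\mathbb R^M$ not be a multiple of $p$. Rank the support of $p$ so that $c_X/p(X)$ increases toward the top. Put each other alternative at the top if $c_X>0$, and at the bottom otherwise. Summation by parts, together with $H>0$ and $g(0)<1<g(1)$, shows that this ranking's vector has positive inner product with $c$. Hence 0 is interior to the convex hull of the vectors, relative to $p^\perp$. This gives the first half of \eqref{eq:tight}.

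For the second half, let $\sigma$ be tight, and take rational lotteries $p_n\to p$ with full support. Delete the coordinate of one alternative in the support of $p$. For large $n$, the convex hull of the vectors for $p_n$ contains a fixed ball about 0 in $\mathbb R^{m-1}$, while their mean under $\sigma$ tends to 0. So we can make $\sigma$ tight for $p_n$ by mixing in a vanishing share of other agents. Lemma~\ref{lem:balance} and continuity give $f(\sigma)=p$.

Suppose now that $a>0$ or $g(1)=\infty$. Then every first choice is in the support of the stable lottery. By \eqref{eq:tight}, $f=f_g$ at every profile that contains all rankings, and by continuity $f=f_g$ everywhere.

It remains to treat $a=0$ and $g(1)<\infty$. Given a lottery $p$ and an alternative $Y$ with $p(Y)=0$, we build a profile $\sigma^Y$ as follows. Take a tight profile on $M\setminus\{Y\}$, and insert $Y$ directly below an alternative $W$ with $p(W)\ge1/m$. Then $f(\sigma^Y)=p$, by \eqref{eq:tight}, independence of clones, and Pareto optimality. All scores other than $S(Y)$ equal 1. Convexity and $g(0)=0$ give $g(u+x)\ge(1+x)g(u)$, so
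\[
1=S(W)\ge\Bigl(1+\frac1{2m}\Bigr)S(Y).
\]

Let $\sigma$ be any profile, and let $q=f(\sigma)$. Choose $\bar\sigma$ that is tight for $q$ and contains every ranking. Let $\sigma_\varepsilon=(1-\varepsilon)\bar\sigma+\varepsilon\sigma$, so that $f(\sigma_\varepsilon)=q$ by consistency. Let $p=f_g(\sigma_\varepsilon)$. As $\varepsilon\to0$ we have $p\to q$, and all scores against $p$ in $\sigma_\varepsilon$ tend to 1.

For each $Y$ with $p(Y)=0$, let $\beta_Y\ge0$ be the value of $1-S(Y)$ in $\sigma_\varepsilon$ divided by its value in $\sigma^Y$. The denominator is at least $1/(2m+1)$, so $\beta_Y\to0$. For small $\varepsilon$ we can therefore write
\[
\sigma_\varepsilon=\sum_Y\beta_Y\sigma^Y+\Bigl(1-\sum_Y\beta_Y\Bigr)\sigma'
\]
for a profile $\sigma'$, which is tight for $p$ by the choice of the $\beta_Y$. Consistency gives $f(\sigma_\varepsilon)=p$, so $p=q$. Thus $q$ is stable for $\sigma_\varepsilon$. Since $\bar\sigma$ is tight for $q$, it is also stable for $\sigma$.
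\end{proof}

This completes the proof of Theorem~\ref{thm:main}. A mechanism that does not compromise has distortion at least 3 by Lemma~\ref{lem:test}. One that obeys the axioms and compromises is some $f_g$ by Lemma~\ref{lem:equal}, and has distortion below 3 by Theorem~\ref{thm:distortion}. The mechanism of Shah \cite{shah} is $f_g$ for a strictly convex polynomial $g$, so the best distortion under these axioms is at most $2.1361$.

\section{Monotone Mechanisms}\label{sec:monotone}

\subsection{With Consistency and Independence of Clones}

Maximal lotteries are known not to be monotone. We show that every $f_g$ inherits this defect, because it behaves like a maximal lottery inside a clone set of small probability.

\begin{thm}\label{thm:barrier}
Every well-behaved mechanism that is consistent, independent of clones, and monotone has distortion at least $3$, and this bound is tight.
\end{thm}
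\begin{proof}
Randomized dictatorship has all these properties and distortion 3 \cite{ap,ffg}. By Lemmas~\ref{lem:test} and~\ref{lem:equal}, it remains to show that $f_g$ is not monotone for any admissible $g$.

Choose points $u<u^*<v<1$ at which $g$ is differentiable, with $g(u)>0$. Both derivatives are positive. Take an alternative $Z$ and $N-1$ fillers, with either $\lfloor uN\rfloor$ or $\lfloor vN\rfloor$ fillers below $Z$. For large $N$ we can weight these two positions so that the uniform lottery is stable, and the weights converge to some $\pi$ and $1-\pi$.

Replace $Z$ by clones $X,Y,W$, ordered according to a profile $\tau$, independently of their position. They receive probabilities $r_N/N$ for a lottery $r_N$ on $\{X,Y,W\}$. Let $\Delta(X,Y)$ be the majority margin of $X$ over $Y$ in $\tau$. Since $g$ is convex, its slopes near $u$ and $v$ converge to $g'(u)$ and $g'(v)$. Comparing the score of $X$ with that of $Z$, which is 1, we get
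\[
N\bigl(S(X)-1\bigr)=\frac{\pi g'(u)+(1-\pi)g'(v)}{2}\Bigl(r_N(Y)\Delta(X,Y)+r_N(W)\Delta(X,W)\Bigr)+o(1),
\]
and likewise for $Y$ and $W$.

Choose $\tau$ to contain all six rankings, with margins $x_1=\Delta(X,Y)$, $x_2=\Delta(Y,W)$, and $x_3=\Delta(W,X)$ all positive. By stability, every limit point $r$ of $r_N$ satisfies
\[
\frac{r(Y)}{x_3}\le\frac{r(W)}{x_1}\le\frac{r(X)}{x_2}\le\frac{r(Y)}{x_3}.
\]
Hence $r_N(X)\to x_2/(x_1+x_2+x_3)$. Now let some agents change $Y\succ X\succ W$ to $X\succ Y\succ W$. This increases $x_1$ and leaves $x_2$ and $x_3$ unchanged. For large $N$, it lowers the probability of $X$.
\end{proof}

\subsection{Without Further Axioms}

We conclude by showing that monotonicity by itself is compatible with distortion below 3. We use the following result.

\begin{lem}[\cite{six}]\label{lem:six}
Every profile has a set $C$ of at most six alternatives such that no alternative is preferred to all members of $C$ by more than half of the agents.
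\end{lem}

Our mechanism starts from randomized dictatorship, and passes a little probability to alternatives that overwhelmingly defeat the dictator's choice. Each recipient gets a fixed amount, so only the choice of recipients needs to be monotone.

\paragraph{Dictatorship with Challengers.} Let $\eta=\frac1{68}$ and $w=\frac1{40}$.
\begin{enumerate}
\item Let $W$ be the first choice of a random agent, and let $P_W=\{Y\ne W:\Pr_i[W\succ_iY]\le\eta\}$.
\item Among the subsets $C\subseteq P_W$ of size $\min\{6,|P_W|\}$, let $C_W$ minimize
\[
\max_{Z\in P_W}\ \Pr_i\bigl[Z\succ_i Y\text{ for all }Y\in C\bigr].
\]
Break ties uniformly at random, and take $C_W=\emptyset$ if $P_W=\emptyset$.
\item Select each member of $C_W$ with probability $w$, and select $W$ otherwise.
\end{enumerate}

\begin{thm}\label{thm:monotone}
Dictatorship with Challengers is monotone and has distortion at most $2.99$.
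\end{thm}
\begin{proof}
We may break ties by a random order on sets, and condition on this order. Let $p_W$ be the lottery in step 3.

Suppose that some agents move $Y$ up past an adjacent alternative $Z$. The set $P_Y$ can only shrink, so $p_Y(Y)$ does not decrease. Next let $W\ne Y$, and suppose that $Y\in C_W$ before the change. Then $P_W$ is unchanged. The objective in step 2 does not increase for any set containing $Y$, and does not decrease for any other set. So $Y\in C_W$ afterward, and $p_W(Y)$ does not decrease. Finally, the change may move some first choices from $Z$ to $Y$. This cannot hurt $Y$, since $p_Y(Y)\ge1-6w>w\ge p_Z(Y)$. Thus the mechanism is monotone.

Let $X$ be optimal. Fix $W$, and let $\rho=d(X,W)$. By the triangle inequality,
\[
\SC(W)\le\SC(X)+\rho\cdot\Pr_i[X\succ_iW].
\]
Let $Y\in P_W$. An agent who prefers $Y$ to $W$ has $d(Y,W)\le2d(i,W)$, so $(1-\eta)\,d(Y,W)\le2(\SC(X)+\rho)$. The difference $d(i,Y)-d(i,X)$ is at most 0 if $Y\succeq_iX$, at most $\rho$ if $Y\succ_iW$, and always at most $\rho+d(Y,W)$. Therefore
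\[
\SC(Y)\le\SC(X)+\rho\bigl(1-\Pr_i[Y\succeq_iX]\bigr)+\frac{2\eta}{1-\eta}\bigl(\SC(X)+\rho\bigr).
\]

If $X\in P_W$, then Lemma~\ref{lem:six}, applied to $P_W$, gives $\sum_{Y\in C_W}\Pr_i[Y\succeq_iX]\ge\frac12$. If $X\notin P_W$, then $\rho=0$ or $\Pr_i[W\succ_iX]>\eta$. Since $w/2=(1-6w)\eta=\frac1{80}$, in every case
\[
\SC(p_W)\le\Bigl(1+\frac{12w\eta}{1-\eta}\Bigr)\bigl(\SC(X)+\rho\bigr)-\frac{\rho}{80}.
\]
An agent with first choice $W$ has $\rho\le2d(i,X)$, so the expectation of $\rho$ is at most $2\SC(X)$. The distortion is therefore at most
\[
3+\frac{36w\eta}{1-\eta}-\frac1{40}=3+\frac{9}{670}-\frac1{40}<2.99 . \qedhere
\]
\end{proof}

\section{Conclusion}

For well-behaved mechanisms that are consistent and independent of clones, distortion below 3 is equivalent to a willingness to select a common second choice. Within this class, it can be had only by giving up monotonicity. Outside the class, a monotone mechanism can have distortion below 3.

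Several questions remain open. We have not classified the mechanisms with distortion exactly 3, and we do not know whether responsiveness can be dropped from Theorem~\ref{thm:main}. The bound $2.99$ is probably far from the best possible for monotone mechanisms. It would also be interesting to know whether Theorem~\ref{thm:barrier} needs both consistency and independence of clones. Finally, randomized dictatorship obeys a strong form of participation: voting never increases an agent's expected cost. We do not know whether any mechanism with distortion below 3 has this property.

\end{document}
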